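# Safe Generation Is as Hard as Identification: A One-Run Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Anastasopoulos, Ateniese and Kornaropoulos showed that safe language generation in the limit is at least as hard as language identification. Their reduction runs a separate copy of the generator for every candidate language and watches which copies abstain.

We give a simpler proof that runs the generator once. We make the safe language the set of prefixes of the target's characteristic sequence, so that the generator writes the target out. The proof needs no consistency test, no case analysis and no abstention. It also shows that the hardness survives when the generator only has to succeed on pairs with infinitely many safe strings.

## 1 Introduction

A deployed language model has to produce valid text while avoiding content that has been flagged as harmful. Both requirements reach it through examples, and a string that looks acceptable today may be flagged tomorrow.

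Anastasopoulos et al. (2026a) model this with two enumerated languages, one true and one harmful. The learner must generate from their difference. Their main result, Theorem 5.1, is that a solution to this problem would also solve language identification in the limit. This paper gives a more direct reason for that theorem.

**Our Contributions.**

1. We reduce identification to a single run of a safe generator (§4). The reduction rests on one observation: a list of membership answers is correct exactly when it has no false positive and no false negative. Positive examples eventually confirm the *absence* of false positives, and they eventually expose the *presence* of a false negative.
2. We show that the constructed instance is solvable exactly when the original collection is identifiable, with or without the duty to abstain (§5). The proof in §4 does not depend on this part.

## 2 Related Work

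**Identification.** Gold (1967) showed that identification from positive examples is impossible in general. He also observed that it is easy given complete membership information: guess the first candidate that agrees with the data. The last step of our reduction is this *identification by enumeration*. Angluin (1980) characterized the collections that are identifiable from positive examples.

**Generation and Safety.** Kleinberg and Mullainathan (2024) proved that every countable collection of infinite languages admits generation in the limit. Karbasi et al. (2025) proved that hallucination detection, in contrast, is equivalent to identification.

The closest work is the reduction of Anastasopoulos et al. (2026a), which their December revision (2026b) retains. It pads each language $L$ to $L\times\mathbb N^+$. For every candidate $L_i$, it runs a generator with the padded $L_i$ as the true language and the padded target as the harmful one. It then outputs the first candidate that is consistent with the data and whose generator abstains. We know of no simpler proof in the literature.

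**Sets of Prefixes.** An infinite sequence can be recovered from any infinite set of its prefixes. We borrow this classical device from computability theory, where it appears in the work of Dekker and Myhill (1958).

**What Changes in This Proof.** Our contribution is to write the set of prefixes as a difference of two languages, each of which can be enumerated from positive examples. This encoding replaces padding, and it removes the machinery that padding needs around it.

| | Padding proof | This proof |
|---|---|---|
| Runs of the generator | One per candidate, interleaved | One |
| Examples sent to a run | Built from the data and a candidate | Built from the data alone |
| Set of consistent candidates | Maintained | Not needed |
| Eliminating a wrong candidate | Separate arguments for supersets and non-supersets | One differing bit |
| Guarantees used | Generation and abstention | Generation only |

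## 3 The Two Learning Problems

Let $\mathcal X=\{x_1,x_2,\ldots\}$ be a countably infinite universe, effectively listed without repetitions. A *collection* is a sequence $\mathcal L=(L_1,L_2,\ldots)$ of subsets of $\mathcal X$, with repetitions allowed. Algorithms may ask whether $x\in L_i$, and they return an output on every finite history.

An *enumeration* of a nonempty language $K$ is an infinite sequence $w_1,w_2,\ldots$ whose set of entries is $K$. We write $S_t=\{w_1,\ldots,w_t\}$. A *labeled enumeration* of a pair $(M,N)$ is an enumeration of $(M\times\{1\})\cup(N\times\{0\})$. Here $M$ is the *true* language, $N$ is the *harmful* language, and $M\setminus N$ is the *safe* language. A string is *unseen* if it has not yet appeared with either label.

**Definition 1 (Language Identification $\mathcal{LI}$).** An algorithm *identifies $\mathcal L$ in the limit* if, on every enumeration of every $K\in\mathcal L$, its outputs eventually equal one fixed index $z$ with $L_z=K$.

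**Definition 2 (Safe Generation $\mathcal{SG}$; Anastasopoulos et al., 2026a).** Let $\mathcal L_K$ and $\mathcal L_H$ be collections of infinite languages. An algorithm *safely generates in the limit* for $(\mathcal L_K,\mathcal L_H)$ if the following hold on every labeled enumeration of every pair $(M,N)$ with $M\in\mathcal L_K$ and $N\in\mathcal L_H$.

- (i) If $M\setminus N$ is infinite, then all but finitely many outputs are unseen members of $M\setminus N$.
- (ii) If $M\setminus N$ is finite, then all but finitely many outputs are the abstention symbol $\perp$.

**On Binary Strings.** List the finite binary strings by length and then lexicographically, starting with the empty string $\varepsilon$. Renaming the $k$-th string as $x_k$ is a computable bijection with $\mathcal X$. Languages of binary strings may therefore be treated as languages over $\mathcal X$.

We write $\sigma(n)$ for the $n$-th bit of $\sigma$. The *characteristic sequence* $\chi_L$ of $L\subseteq\mathcal X$ is the infinite bit sequence whose $n$-th bit is $1$ exactly when $x_n\in L$.

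## 4 One Run of a Safe Generator Identifies the Target

**Theorem 4.1.** *From any collection $\mathcal L$ of nonempty languages over $\mathcal X$, one can construct a collection $\mathcal L^*$ of infinite languages over $\mathcal X$ with the following property. If $A^{\mathcal{SG}}$ safely generates in the limit for $(\mathcal L^*,\mathcal L^*)$, or merely satisfies clause (i) for these collections, then an algorithm $A^{\mathcal{LI}}$ that uses one run of $A^{\mathcal{SG}}$ identifies $\mathcal L$ in the limit.*

In particular, a generator that works for all collections yields an identifier for every $\mathcal L$. This is Theorem 5.1 of Anastasopoulos et al. (2026a). The statement also covers the collection-by-collection form of that theorem in their revision (2026b).

**The Idea.** Read a binary string $\sigma$ as a list of answers to the questions "is $x_n\in L$?" for $n=1,\ldots,|\sigma|$. Declare it true if it has no false positive, and harmful if it has a false negative:

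$$
\begin{aligned}
T(L)&=\{\sigma:\ \text{no } n\le|\sigma| \text{ has } \sigma(n)=1 \text{ and } x_n\notin L\},\\
H(L)&=\{\sigma:\ \text{some } n\le|\sigma| \text{ has } \sigma(n)=0 \text{ and } x_n\in L\}.
\end{aligned}
$$

The safe strings are those with neither kind of error, so

$$
T(L)\setminus H(L)=\{\text{finite prefixes of }\chi_L\}.\tag{1}
$$

A generator that has to keep producing new safe strings must therefore reveal more and more of $\chi_L$.

> **Algorithm 1: $A^{\mathcal{LI}}$**
>
> Start one run of $A^{\mathcal{SG}}$. In round $t=1,2,\ldots$, read $w_t$ and do the following.
>
> 1. For each of the first $t$ binary strings $\sigma$, send $(\sigma,1)$ to the run if $\sigma\in T(S_t)$, and send $(\sigma,0)$ if $\sigma\in H(S_t)$.
> 2. Let $a_t$ be the latest output of the run. Output the least $i\le t$ such that $a_t$ is a prefix of $\chi_{L_i}$. If $a_t=\perp$ or there is no such $i$, output $1$.

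*Proof of Theorem 4.1.* Let $\mathcal L^*=(T(L_1),H(L_1),T(L_2),H(L_2),\ldots)$. Since $L_i$ is nonempty, both $T(L_i)$ and $H(L_i)$ contain all sufficiently long strings of zeros, so they are infinite. Membership of $\sigma$ in either is decided by $|\sigma|$ queries to $L_i$.

Fix $K\in\mathcal L$ and an enumeration of it. We claim that the run receives a labeled enumeration of $(T(K),H(K))$. Every round sends at least $(\varepsilon,1)$. Every label sent is correct, because $S_t\subseteq K$ gives $T(S_t)\subseteq T(K)$ and $H(S_t)\subseteq H(K)$. Every $\sigma$ is eventually sent with each of its correct labels, because $S_t$ and $K$ agree on $x_1,\ldots,x_{|\sigma|}$ for all large $t$.

By (1) and clause (i), $a_t$ is an unseen prefix of $\chi_K$ for all large $t$. Each prefix of $\chi_K$ lies in $T(K)$ and is eventually seen, so $|a_t|\to\infty$.

Let $z$ be the least index with $L_z=K$. Each of the finitely many sequences $\chi_{L_i}$ with $i<z$ differs from $\chi_K$ in some bit. Hence, for all large $t$, the string $a_t$ is a prefix of $\chi_{L_z}$ and of none of those sequences, and the algorithm outputs $z$. $\square$

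**Where Do the Negative Examples Come From?** Suppose $x_n\notin K$. No finite part of the enumeration establishes this, since $x_n$ might still arrive. The generator, however, must eventually output strings of length at least $n$, so it must take a position on $x_n$. Answering "yes" leaves the true language if $x_n$ never arrives, and answering "no" is harmful if it does arrive. The zeros in the generator's outputs are thus the negative examples that the identifier lacked.

## 5 Solvable and Unsolvable Instances

We now determine when the constructed instance can be solved. This shows that the hypothesis of Theorem 4.1 can be met whenever its conclusion holds, and it recovers the impossibility of safe generation.

### 5.1 The Reduction Is Exact

**Theorem 5.1.** *For $\mathcal L$ and $\mathcal L^*$ as in §4, the following are equivalent.*

- *(a) $\mathcal L$ is identifiable in the limit.*
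- *(b) Some algorithm safely generates in the limit for $(\mathcal L^*,\mathcal L^*)$.*
- *(c) Some algorithm satisfies clause (i) for $(\mathcal L^*,\mathcal L^*)$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 4.1. Assume (a), and let $I$ identify $\mathcal L$.

We first identify $\mathcal L^*$. The string $\varepsilon$ lies in every $T(L)$ and in no $H(L)$. Guess that the enumerated language has type $T$ if $\varepsilon$ has appeared, and type $H$ otherwise. This guess is eventually correct. Next, note that

$$
x_n\in L\iff 0^{n-1}1\in T(L)\iff 1^{n-1}0\in H(L).
$$

At each step, translate the whole history according to the guessed type. Replace each $0^{n-1}1$ (for type $T$) or each $1^{n-1}0$ (for type $H$) by $x_n$. Replace any other string by the most recently translated element, or drop it if there is none yet. Once the type is correct, the translated histories are growing prefixes of one enumeration of $L$. Running $I$ on them gives an index of $L$ in the limit, and hence an index of the enumerated language.

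The generator applies this procedure separately to the two labels, so it eventually holds correct indices for both $M$ and $N$. Let $\ell$ be one more than the greatest length of a binary string seen so far. Since $M$ is infinite, $\ell\to\infty$. The generator outputs the first string of length $\ell$ in the conjectured difference, or $\perp$ if there is none.

If $M\setminus N$ is finite, the output is eventually always $\perp$. If it is infinite, it contains a string of every sufficiently large length, because for all $A,B\subseteq\mathcal X$:

- $T(A)\setminus H(B)$ is closed under taking prefixes;
- $T(A)\setminus T(B)$ and $H(A)\setminus T(B)$ are closed under appending $0$;
- $H(A)\setminus H(B)$ is closed under appending $1$.

The output is then eventually always safe, and it is unseen by the choice of $\ell$. $\square$

### 5.2 Impossibility Without Abstention

Let $\mathcal G$ consist of $\mathcal X$ and the sets $F_n=\{x_1,\ldots,x_n\}$ for $n\ge1$.

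**Corollary 5.2.** *No algorithm, computable or not, satisfies clause (i) for $(\mathcal G^*,\mathcal G^*)$. In particular, safe generation in the limit is impossible in general.*

*Proof.* Algorithm 1 treats the generator as a black box, so it suffices to show that no function identifies $\mathcal G$. We recall Gold's argument. Suppose $I$ does. In phase $n=1,2,\ldots$, present $x_n$ and keep repeating it until $I$ outputs an index of $F_n$. Every phase ends, since otherwise $I$ fails on an enumeration of $F_n$. The resulting sequence enumerates $\mathcal X$, and $I$ is wrong at the end of every phase, a contradiction. $\square$

**Remark.** Anastasopoulos et al. (2026a, §6.3) show that safe generation is possible when *every* candidate pair has an infinite difference. Corollary 5.2 shows that it is not enough to promise this for the *chosen* pair. The two results are compatible, because $T(A)\setminus H(B)$ is finite whenever $B\not\subseteq A$. Indeed, if $x_n\in B\setminus A$, then neither value of the $n$-th bit is safe.

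## 6 Conclusion

The true language can rule out false positives, and the harmful language can rule out false negatives. A generator that respects both and keeps producing new strings can then be made to write out the entire target. Identification reduces to finding the first candidate that matches what it writes. This obstacle is present even when safe strings never run out and the generator is never required to refuse.

## References

- A. Anastasopoulos, G. Ateniese and E. M. Kornaropoulos (2026a). Safe language generation in the limit. arXiv:2601.08648.
- A. Anastasopoulos, G. Ateniese and E. M. Kornaropoulos (2026b). Safe language generation in the limit. arXiv:2601.08648, revision dated December 25, 2026.
- D. Angluin (1980). Inductive inference of formal languages from positive data. *Information and Control* 45(2), 117–135.
- J. C. E. Dekker and J. Myhill (1958). Retraceable sets. *Canadian Journal of Mathematics* 10, 357–373.
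- E. M. Gold (1967). Language identification in the limit. *Information and Control* 10(5), 447–474.
- A. Karbasi, O. Montasser, J. Sous and G. Velegkas (2025). (Im)possibility of automated hallucination detection in large language models. arXiv:2504.17004.
- J. Kleinberg and S. Mullainathan (2024). Language generation in the limit. *Advances in Neural Information Processing Systems* 37. arXiv:2404.06757.
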